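# The Price of Pruning the Family Tree: Runtime Bounds for Populations Using Isotropic Mutations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider evolution strategies in $\mathbb R^n$ that keep $\mu$ search points, mutate each of them $\lambda$ times per generation using isotropic mutations, and do not recombine. Their speed is the decrease of $(n-2)\ln(\text{distance to a fixed point})$ per generation. The family-tree argument, which ignores selection, limits the speed to $\ln\lambda$ for comma selection and to $\ln(\lambda+1)$ for plus selection. We determine how far these limits can be improved because only $\mu$ branches of the tree survive. The results are bounds on the expected number of generations. They hold for fixed $\lambda\ge2$, large $\mu$, and $n\ge(\ln\mu)^2$.

With comma selection, the speed falls short of the tree bound by $\Omega((\ln\mu)^{\log_2\lambda}/\mu)$, for every function and every adaptation of the mutation lengths. This order is attained on SPHERE by a rule that computes an individual mutation length for each parent from the function values. With plus selection, the smallest possible shortfall is $\exp\big((\frac1{2\ln2}+o(1))(\ln\ln\mu)^2\big)/\mu$.

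Both quantities are far below the Brunet–Derrida correction of order $(\ln\mu)^{-2}$, which describes pruning when the steps have a fixed distribution.

## 1. INTRODUCTION

An evolution strategy (ES) without recombination grows a family tree. Mutation adds branches, and selection cuts most of them off. Here each of $\mu$ parents has $\lambda$ offspring per generation. Comma selection picks the next $\mu$ parents from the offspring, whereas plus selection also admits the old parents. For $\mu=1$ these are the $(1,\lambda)$ ES and the $(1+\lambda)$ ES.

Jägersküpper (2006) proved that these two algorithms need, with overwhelming probability, at least $0.64\,n/\ln(1+3\lambda)$ generations to halve the distance to a fixed point, whatever function they optimize. His proof omits selection and shows that even the complete tree stays away from the target. The factor 3 counts the permitted changes of the mutation strength. Family trees go back to Witt (2004) and, for continuous search spaces, to Jägersküpper and Witt (2005). Lehre and Yao (2012) and Antipov and Doerr (2021) developed them further for bit strings.

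Such an argument gives the same speed limit whether one branch is kept or all of them. This raises the question of how much an optimally controlled algorithm must lose by keeping only $\mu$ branches.

The case of a single parent is well understood. Jägersküpper (2008) proved lower bounds for more general isotropic sampling. For Gaussian mutations, Auger and Hansen (2006) and Jebalia, Auger, and Liardet (2008) showed that a mutation strength proportional to the distance is optimal for the $(1,\lambda)$ ES and the $(1+1)$ ES, respectively. For populations, the bounds of Teytaud and Gelly (2006) count the possible outcomes of selection. They cover recombination, too, and allow a speed that grows with $\mu$. Beyer (2001) approximates progress rates of populations with a common mutation strength, and Lengler and Ravi (2026) analyze a $(\mu+1)$ ES in a model with a fixed distribution of the progress.

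The closest results come from probability theory. Suppose that the mutation length, relative to the distance from the optimum, has one fixed distribution. Under comma selection on SPHERE, the logarithmic distances then form a branching random walk in which the $\mu$ foremost particles survive. Brunet and Derrida (1997) predicted that such pruning reduces the speed by a term of order $(\ln\mu)^{-2}$. Bérard and Gouéré (2010) proved this for binary branching, under regularity conditions on the fixed step distribution. An ES, however, may give every individual its own mutation strength. To our knowledge, the optimum over such rules has not been determined before.

We show that the optimal loss is $\mu^{-1+o(1)}$, and we identify the factor $\mu^{o(1)}$. For fixed $\lambda\ge2$ and $n\ge(\ln\mu)^2$, the loss as $\mu\to\infty$ is

$$
\Theta\!\left(\frac{(\ln\mu)^{\log_2\lambda}}{\mu}\right)\ \text{(comma)},
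\qquad
\frac1\mu\exp\!\left(\Big(\frac1{2\ln2}+o(1)\Big)(\ln\ln\mu)^2\right)\ \text{(plus)}.
$$

The lower bounds hold for all functions. The matching rule works on SPHERE and uses function values, so it is not comparison-based.

Section 2 defines the algorithms, and Section 3 collects the tools. The lower bound is proved in Section 4 and the upper bound in Section 5. Section 6 discusses the results.

## 2. ALGORITHM, FITNESS LANDSCAPE

Let $n\ge3$ and $\lambda\ge2$. Given a population $x_1,\dots,x_\mu\in\mathbb R^n$, a generation consists of the following steps.

1. Choose lengths $\rho_{ij}\ge0$ for $i\le\mu$ and $j\le\lambda$. They may be random, and they may depend on the function, the target point, and the entire history.
2. Draw fresh independent directions $\omega_{ij}$ uniformly from the unit sphere, and create the *mutants* $x_i+\rho_{ij}\omega_{ij}$.
3. The *candidates* are the mutants (comma selection), or the mutants together with one copy of each parent (plus selection).
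4. Select $\mu$ candidates as the next population.

We call this the $(\mu,\lambda\mu)$ ES and the $(\mu+\lambda\mu)$ ES, respectively. Step 1 covers all isotropic distributions, including Gaussian and isotropic Cauchy mutations, as well as self-adaptation. For the lower bound, the selection in step 4 is arbitrary, so the function plays no role. For the upper bound, the $\mu$ best candidates with respect to $\mathrm{SPHERE}(x)=|x|^2$ are selected.

Let $s=0$ for comma selection and $s=1$ for plus selection. We write

$$
\beta=\lambda+s,\qquad \nu=n-2,\qquad \gamma=\log_2\lambda,\qquad \alpha^*=\frac1{2\ln2}.
$$

Thus each parent yields $\beta$ candidates. The loss will be expressed by

$$
\delta=\frac{(\ln\mu)^\gamma}{\mu}\ \text{ (comma)},\qquad
\delta=\frac{\exp(\alpha(\ln\ln\mu)^2)}{\mu}\ \text{ (plus)}, \tag{1}
$$

where $\alpha>0$ is a constant specified in each theorem.

We translate the target point to the origin. The initial population is arbitrary but does not contain the origin. Let $d_t$ be the smallest distance from the origin in population $t$. For $b>0$, the runtime is

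$$
\tau_b=\min\{t: d_t\le2^{-b}d_0\}.
$$

Speed $v$ corresponds to $\mathsf E\tau_b\sim b\nu\ln2/v$ as $b\to\infty$.

## 3. PRELIMINARIES

Positive constants $c,C$, and those in asymptotic notation, depend only on $\lambda$ and $\alpha$. They may change from line to line.

The *weight* of a point $x$ is $|x|^{-\nu}$, which is a harmonic function away from the origin. Consider a mutation of $x$ with length $r|x|$ and direction $\omega$. We call $a=\nu r^2/2$ its *size* and put

$$
W=\left(\frac{|x|}{\big|x+r|x|\omega\big|}\right)^{\nu},\qquad
\zeta=-\sqrt\nu\,\frac{\langle\omega,x\rangle}{|x|},\qquad
G=\sqrt{2a}\,\zeta-a .
$$

The mutation multiplies the weight by $W$. Roughly, $\ln W$ is normal with mean $-a$ and variance $2a$.

We also use the nonnegative function $\chi(u)=e^u-1-u$. For every $u$, the value $\chi(pu)$ is nondecreasing in $p\ge0$. Since $\chi(u)/u^2$ is increasing and $\chi(-2)>1$,

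$$
\chi(u)\ge u^2/4\ \text{ for }u\ge-2,\qquad \chi(u)\ge\min\{1,u^2\}/4\ \text{ for all }u. \tag{2}
$$

**LEMMA 1.** *For every size $a\ge0$:*

- (a) $\mathsf EW\le1$, *with equality if* $r<1$.
- (b) $\ln W\ge G$, $\ \mathsf E\zeta^2\le1$, *and* $\mathsf P\{|\zeta|>z\}\le2e^{-z^2/2}$ *for* $z\ge0$.
- (c) *For $p>0$, the quantity $\ell(p,a):=\mathsf Ee^{p-pW}-1$ is nondecreasing in $a$, and $\ell(p,a)\ge\mathsf E\chi(p-pW)$.*

*Moreover, there is an absolute constant $a_0$ such that for $a_0\le a\le\sqrt n$:*

- (d) $\mathsf EW^2\le e^{2a+5}$.
- (e) $\mathsf P\{|\ln W+a|>a^{3/5}\}\le\exp(-a^{1/6})$.
- (f) $\mathsf P\{e^{3a}\le W\le e^{4a}\}\ge e^{-4a-4\sqrt a}$.

The proof is in the appendix.

Let $Z_t$ be the total weight of population $t$. Then

$$
d_t^{-\nu}\le Z_t\le\mu\,d_t^{-\nu}. \tag{3}
$$

In terms of weights, the family-tree argument takes the following form.

**PROPOSITION 1.** $\ \mathsf P\{\tau_b\le t\}\le\mu\,\beta^t\,2^{-b\nu}$.

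PROOF. By Lemma 1(a), $Z_t/\beta^t$ is a nonnegative supermartingale. If $\tau_b\le t$, then by (3) it reaches $2^{b\nu}\beta^{-t}Z_0/\mu$. The maximal inequality gives the claim. ∎

So the speed is at most $\ln\beta$. To measure the shortfall, let $\mathcal F_t$ be the history up to and including the choice of the lengths for population $t$. Define

$$
Y_t=\frac{Z_{t+1}}{\beta Z_t},\qquad \Delta_t=\mathsf E[-\ln Y_t\mid\mathcal F_t].
$$

We call $\Delta_t$ the *loss*. It lies in $[0,\infty]$ because $\mathsf E[Y_t\mid\mathcal F_t]\le1$. For the same reason, the positive part of $\ln Y_t$ has conditional expectation at most 1. We may therefore take expectations term by term and obtain, for every stopping time $\tau$ with finite mean,

$$
\mathsf E\ln\frac{Z_\tau}{Z_0}=\ln\beta\cdot\mathsf E\tau-\mathsf E\sum_{t<\tau}\Delta_t. \tag{4}
$$

When we study a single generation, we condition on $\mathcal F_t$ and omit the index $t$. A prime refers to the next population.

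The *share* $w$ of a parent is its weight divided by $Z$. If candidate $j$ stems from a parent with share $w$, put $p_j=w/\beta$ and $X_j=p_jW_j$, and let $a_j$ be the size of its mutation. The copy of a parent has $a_j=0$ and $W_j=1$. The $X_j$ are independent, $\sum_jp_j=1$, and $Y$ is the sum of $X_j$ over the selected candidates. A selected candidate has the new share $X_j/Y$.

Finally, both proofs use a parameter $N=\mu^{1-o(1)}$. The *depth* of an individual with share $w$ is

$$
D=\ln\frac1{Nw}.
$$

## 4. LOWER BOUND

We first describe the idea. Speed is lost when weight is discarded. Since the logarithm is concave, it is also lost when the total weight fluctuates. To keep the loss below $1/N$, an algorithm must spread the weight over about $N$ individuals. These multiply, and their surplus descendants can be discarded cheaply only at a depth of order $\ln N$.

A mutation of size $a$ typically increases the depth by $a$. At depth $D$, it contributes about $e^{2a-2D}/N^2$ to the variance of $Y$. Hence the depth can at best be doubled in one generation. About $\log_2\ln N$ generations are needed, and meanwhile the number of descendants grows to $\lambda^{\log_2\ln N}=(\ln N)^\gamma$. This suggests that $\mu$ must be at least of order $N(\ln N)^\gamma$.

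The proof starts with the quantities that are controlled by the loss. Let $K$ be the sum of $X_j$ over the discarded candidates, and let $Q=\sum_iw_i^2$.

**LEMMA 2.** *In every generation:*

- (a) $\mathsf EK+\sum_j\ell(p_j,a_j)\le2\Delta$.
- (b) $\mathsf E\min\{1,(\ln Y)^2\}\le4\Delta$.
- (c) $\mathsf EQ'\le\frac34Q+460\Delta$.

PROOF. (a) The function $-2\ln y-e^{1-y}+y$ and its derivative vanish at $y=1$. It is convex because $y^2e^{1-y}\le4/e<2$. Hence it is nonnegative. With $X=\sum_jX_j=Y+K$ and $\mathsf EX\le1$, we get

$$
2\Delta\ge\mathsf Ee^{1-Y}-\mathsf EY\ge\mathsf Ee^{1-X}-1+\mathsf EK .
$$

By independence, $\mathsf Ee^{1-X}=\prod_j(1+\ell(p_j,a_j))\ge1+\sum_j\ell(p_j,a_j)$.

(b) Since $\mathsf EY\le1$, we have $\Delta\ge\mathsf E[Y-1-\ln Y]=\mathsf E\chi(\ln Y)$. Now apply (2).

(c) Suppose that $|\ln Y|\le1/10$. Then $Y^{-2}\le5/4$, and every selected candidate has $X_j\le2$. For these candidates, (2) gives

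$$
X_j^2\le\tfrac65p_j^2+6(p_j-X_j)^2\le\tfrac65p_j^2+24\chi(p_j-X_j).
$$

As $\sum_jp_j^2=Q/\beta\le Q/2$, it follows that $Q'\le\frac34Q+30\sum_j\chi(p_j-X_j)$. The last term has expectation at most $60\Delta$ by (a) and Lemma 1(c). By (b), the event $|\ln Y|>1/10$ has probability at most $400\Delta$, and $Q'\le1$ always holds. ∎

In the rest of this section, let $L=(\ln\mu)/10$ and $n\ge(\ln\mu)^2$. If candidate $j$ has a parent of depth $D$, we call

$$
\tilde D_j=\ln\frac1{NX_j}=D+\ln\beta-\ln W_j
$$

its *provisional depth*. If it is selected, its true depth is $\tilde D_j+\ln Y$. The next lemma shows that it is expensive to do more than double the depth.

**LEMMA 3.** *There is a constant $H_0$ with the following property. Let $N\ge\sqrt\mu$ and $H_0\le H\le L$. Then every mutant $j$ of a parent of depth at most $H$ satisfies*

$$
\mathsf P\{\tilde D_j>2H+3H^{3/5}\}\le1/H\qquad\text{or}\qquad N^2\ell(p_j,a_j)\ge1 .
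$$

PROOF. Put $a^*=H+H^{3/5}$. For $H_0$ large, $a_0\le a^*\le2H\le\sqrt n$.

Suppose that $a_j\le a^*$. By Lemma 1(b),

$$
\tilde D_j\le2H+H^{3/5}+\ln\beta+2\sqrt H\,|\zeta|.
$$

This is at most $2H+3H^{3/5}$ unless $|\zeta|>H^{1/10}/2$. The latter event has probability at most $2\exp(-H^{1/5}/8)\le1/H$.

Now suppose that $a_j>a^*$. Let $W$ belong to a mutation of size $a^*$, and let $p=e^{-H}/(\beta N)$, so that $p\le p_j$. By Lemma 1(c),

$$
\ell(p_j,a_j)\ge\ell(p_j,a^*)\ge\mathsf E\chi(p_j-p_jW)\ge\mathsf E\chi(p-pW).
$$

On the event of Lemma 1(f) we have $pW\le e^{5H}/N\le1$. There, (2) gives $\chi(p-pW)\ge p^2e^{6a^*}/16$. Consequently,

$$
N^2\ell(p_j,a_j)\ge\frac{\exp(2H^{3/5}-4\sqrt{a^*})}{16\beta^2}\ge1
$$

for $H_0$ large. ∎

We now need a function of the depth whose sum over the population cannot be reduced by doubling. Let

$$
g(H)=(H+H^{2/3})^{-\gamma}\ \text{ (comma)},\qquad g(H)=\exp(-\alpha'(\ln H)^2)\ \text{ (plus)},
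$$

where $0<\alpha'<\alpha^*$. The appendix verifies that for all large $H$,

$$
s\,g(H+\ln\beta)+\lambda\Big(1-\frac1H\Big)g(2H+3H^{3/5})\ \ge\ g(H)+e^{-H}. \tag{5}
$$

Enlarge $H_0$ so that, on $[H_0,\infty)$, inequality (5) holds and $g$ is decreasing and 1-Lipschitz with $e^{-H}\le g(H)\le1$. Redefine $g$ to equal $g(H_0)$ to the left of $H_0$. Put

$$
\kappa=e^{-H_0},\qquad N=\frac{4\beta}{\kappa}\,\mu\,g(L),\qquad \varphi(D)=\max\{0,\,g(D)-g(L)\}.
$$

Then $N=\mu^{1-o(1)}$. Our potential is $\Phi=\sum_i\varphi(D_i)\in[0,\mu]$, summed over the population.

**LEMMA 4.** *For $\mu$ large enough, every generation satisfies*

$$
\mathsf E\Phi'\ge\Phi+\kappa N/2-N^2Q-3N^2\Delta .
$$

PROOF. Consider a parent with share $w$ and depth $D$, and let $H=\max\{D,H_0\}$. We claim that its $\beta$ candidates satisfy

$$
\sum_j\Big(\mathsf E\varphi(\tilde D_j)+N^2\ell(p_j,a_j)\Big)\ge\varphi(D)+e^{-H}-\beta g(L). \tag{6}
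$$

If $D>L$, the right-hand side is negative. Otherwise $H\le L$, and Lemma 3 shows that each mutant satisfies

$$
\mathsf Eg(\tilde D_j)+N^2\ell(p_j,a_j)\ge(1-1/H)\,g(2H+3H^{3/5}).
$$

The copy of the parent, if there is one, has $g(\tilde D_j)\ge g(H+\ln\beta)$. Now (6) follows from (5), from $g(H)\ge\varphi(D)$, and from $\varphi\ge g-g(L)$.

Next, $e^{-H}\ge\kappa\min\{Nw,1\}\ge\kappa(Nw-N^2w^2)$. Summing (6) over all parents gives

$$
\sum_j\mathsf E\varphi(\tilde D_j)\ge\Phi+\tfrac34\kappa N-N^2Q-N^2\sum_j\ell(p_j,a_j).
$$

If $\varphi(\tilde D_j)>0$, then $X_j\ge e^{-L}/N\ge N^{-2}$. Discarding candidates therefore decreases $\sum_j\varphi(\tilde D_j)$ by at most $N^2K$. Passing to the true depths decreases it by at most $\mu\min\{1,|\ln Y|\}$. By Lemma 2(b), this last quantity has expectation at most

$$
2\mu\sqrt\Delta\le N^2\Delta+\mu^2/N^2\le N^2\Delta+\kappa N/4 .
$$

Lemma 2(a) completes the proof. ∎

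Since $\Phi$ is bounded, its upward drift must be paid for by the loss.

**THEOREM 1.** *Fix $\lambda\ge2$ and, for plus selection, $0<\alpha<\alpha^*$. Let $\delta$ be as in (1). There are constants $c>0$ and $\mu_0$ such that the following holds for $\mu\ge\mu_0$ and $n\ge(\ln\mu)^2$. For every function, every target point, every choice of the mutation lengths, and every $b>0$, the ES of Section 2 satisfies*

$$
\mathsf E\tau_b\ \ge\ \frac{b\,(n-2)\ln2-\ln\mu-1}{\ln\beta-c\,\delta}.
$$

PROOF. For plus selection take $\alpha'=(\alpha+\alpha^*)/2$. In both cases, $1/N=\Omega(\delta)$. We may assume that $\mathsf E\tau_b<\infty$. For $m\in\mathbb N$ let $\tau=\min\{\tau_b,m\}$, and put

$$
S=\mathsf E\sum_{t<\tau_b}\Delta_t,\qquad R=\mathsf E\sum_{t<\tau}Q_t .
$$

Lemma 2(c) gives $R\le1+\frac34R+460S$, that is, $R\le4+1840S$. Summing Lemma 4 up to time $\tau$ yields

$$
\frac{\kappa N}2\,\mathsf E\tau\le\mu+N^2R+3N^2S\le N^2(5+1843S).
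$$

Letting $m\to\infty$, we obtain $S\ge c\,\delta\,\mathsf E\tau_b-1$. By (3), $\ln(Z_{\tau_b}/Z_0)\ge b\nu\ln2-\ln\mu$. Inserting both estimates into (4) proves the theorem. ∎

## 5. UPPER BOUND

The lower bound suggests a rule. Individuals that carry much weight should hardly move, and the others should just fail to double their depth. Most mutants of the latter sink further, while a rare one recovers their weight. This resembles splitting and Russian roulette in Monte Carlo simulation (Kahn and Harris, 1951). The difficulty is that an isotropic mutation is not an all-or-nothing bet, so the roulette takes several generations, during which the losers keep reproducing.

In this section, let $L=\ln\mu\le\sqrt n$, and let $D_0$ be a large constant. We call an individual

- *heavy* if $D<D_0$,
- *active* if $D_0\le D\le L$,
- *negligible* if $D>L$.

**The doubling rule.** An active parent of depth $D$ uses mutations of size $a=D-\sqrt D$. Every other parent $x$ uses mutations of length $|x|/(n\mu)$.

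On SPHERE, these lengths can be computed from the function values of the population. For large $\mu$, all mutations have $r<1$, so $\mathsf EW=1$. Mutations of heavy or negligible parents always satisfy $|\ln W|\le1/\mu$. There are at most $M:=e^{D_0}N$ heavy individuals, and the negligible ones have total share at most $\mu e^{-L}/N=1/N$.

The following table specifies $N$, together with a function $h$ and two numbers $q,J$ used in the analysis. Here $\alpha'>\alpha^*$, and $\varepsilon>0$ is a small constant that is chosen after $D_0$.

| | $h(D)$ | $q$ | $J$ | $N$ |
|---|---|---|---|---|
| comma | $(D-D^{2/3})^{-\gamma-1}$ | $1/2$ | $\lceil\log_2L\rceil$ | $\varepsilon\mu L^{-\gamma}$ |
| plus | $\exp(-\alpha'(\ln D)^2)$ | $1-1/L$ | $1$ | $\varepsilon\mu\,h(L)/L$ |

In both cases $N=\mu^{1-o(1)}$ and $N=o(\mu)$. For $D_0$ large, $h$ is decreasing on $[D_0,\infty)$ and satisfies $e^{-2\sqrt D}\le h(D)\le1$ there. We set $h=h(D_0)$ to the left of $D_0$.

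By Lemma 1(d), a mutation of an active parent with share $w$ and depth $D$ satisfies

$$
\mathsf E(wW)^2\le e^{5}e^{-2\sqrt D}/N^2\le e^5h(D)/N^2. \tag{7}
$$

For $D_0$ large, it also satisfies the counterpart of (5), which is verified in the appendix:

$$
s\,h(D+\tfrac25)+\lambda\,\mathsf Eh(D-\ln W)\le q\,h(D). \tag{8}
$$

From now on $\mu$ is sufficiently large. We first show that the total weight grows in almost every generation. Note that selection on SPHERE keeps the $\mu$ largest weights. Hence $Z'$ is at least the total weight of any set of at most $\mu$ candidates.

**LEMMA 5.** *For every population, $\mathsf P\{Z'<\frac32Z\}\le e^{-\sqrt\mu}$.*

PROOF. Measure weights in units of $Z$, so that a mutant has weight $wW$. Call it *large* if $wW>2/\mu$, and let $B$ be the total weight of the large mutants. Then $Z'/Z\ge\min\{2,B\}$. Let $w_H$ and $w_A$ be the total shares of the heavy and of the active parents.

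Since $N=o(\mu)$, all mutants of heavy parents are large. They contribute at least $0.99\lambda w_H$ to $B$.

For an active parent, Lemma 1(e) gives $\mathsf P\{W>1/100\}\le1/200$ if $D_0$ is large. Hence

$$
\mathsf E\big[wW\,\mathbf 1\{wW\le2/\mu\}\big]\le\frac w{100}+\frac1{100\mu}.
$$

The contribution $B_A$ of the active parents to $B$ thus has mean at least $\lambda(w_A-0.02)$.

For independent nonnegative variables $U_j$ with sum $U$, and for $u>0$, we have

$$
\mathsf P\{U\le\mathsf EU-u\}\le\exp\Big(-\frac{u^2}{2\sum_j\mathsf EU_j^2}\Big)
$$

(Maurer, 2003). For $B_A$, the second moments sum to at most $\lambda e^5\mu/N^2=\mu^{-1+o(1)}$ by (7). So $B_A\ge\mathsf EB_A-0.1$ except with probability $e^{-\sqrt\mu}$. Since $w_H+w_A\ge1-1/N$ and $\lambda\ge2$, this implies $B\ge3/2$. ∎

Next we show that the population has room for all individuals that matter. For a set $\mathcal A$ of active individuals, write $h(\mathcal A)$ for the sum of $h(D)$ over its members.

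**LEMMA 6.** *There is a constant $C$ such that the following holds for $\varepsilon$ small enough. Start from any population. After $T=\lceil L^2\rceil$ generations, with probability at least $1-1/\mu$,*

- (i) *at most $\mu/\beta$ individuals are not negligible, and*
- (ii) *the set $\mathcal A$ of all active individuals satisfies $h(\mathcal A)\le CN/(1-q)$.*

PROOF. If $Z'\ge\frac32Z$, a selected candidate has depth at least $D-\ln W+\frac25$, where $D$ is the depth of its parent. In particular, negligible parents then have only negligible successors.

Let $\mathcal B$ be a set of active parents that is determined by the history. Let $\mathcal B'$ consist of their active successors, including surviving copies. If $Z'\ge\frac32Z$, then

$$
h(\mathcal B')\le\sum_{i\in\mathcal B}\Big(s\,h(D_i+\tfrac25)+\sum_{j=1}^\lambda h(D_i-\ln W_{ij})\Big).
$$

The right-hand side has at most $\beta\mu$ independent terms in $[0,1]$. By (8), its mean is at most $q\,h(\mathcal B)$. Hoeffding's inequality and Lemma 5 show that

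$$
Z'\ge\tfrac32Z\qquad\text{and}\qquad h(\mathcal B')\le q\,h(\mathcal B)+\mu^{2/3} \tag{9}
$$

hold except with probability $\exp(-\Omega(\mu^{1/3}))$.

An active individual has *age* $j\ge1$ if its ancestor $j$ generations earlier was heavy and all its later ancestors were active. Let $\mathcal A_t^j$ be the set of individuals of age $j$ in population $t$. It has at most $\beta^jM$ members. Let $\mathcal O_t$ be the set of active individuals outside $\mathcal A_t^1\cup\dots\cup\mathcal A_t^J$.

For every $t<T$, apply (9) to each $\mathcal A_t^j$ with $j<J$ and to $\mathcal O_t\cup\mathcal A_t^J$. All these applications succeed with probability at least $1-1/\mu$. In that case,

$$
\mathcal A_{t+1}^{j+1}=(\mathcal A_t^j)',\qquad \mathcal O_{t+1}\subseteq(\mathcal O_t\cup\mathcal A_t^J)'.
$$

Starting from $h(\mathcal A_t^1)\le\beta M$, induction gives

$$
h(\mathcal A_t^j)\le\beta Mq^{j-1}+(j-1)\mu^{2/3}\qquad(j\le J,\ t\le T),
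$$

and then

$$
h(\mathcal O_T)\le q^T\mu+\frac{\beta Mq^J+J\mu^{2/3}}{1-q}\le\frac{CNq^J}{1-q}.
$$

The last step uses $q^T\mu\le1$ and $Nq^J=\mu^{1-o(1)}$. Adding these bounds proves (ii).

Each member of $\mathcal O_T$ contributes at least $h(L)$ to $h(\mathcal O_T)$. So the number of individuals that are not negligible is at most

$$
2\beta^JM+\frac{CNq^J}{(1-q)\,h(L)}.
$$

For comma selection, $\beta^J\le\lambda L^\gamma$, $q^J\le1/L$, and $h(L)\ge L^{-\gamma-1}$, so this is $O(NL^\gamma)$. For plus selection it is $O(NL/h(L))$. In both cases it is $O(\varepsilon\mu)$, where the constant does not depend on $\varepsilon$ once $\mu$ is large. This proves (i). ∎

We call a population *good* if it satisfies (i) and (ii).

**LEMMA 7.** *Every population has loss $\Delta\le\ln\beta+1$. A good population has loss $\Delta\le C/(N(1-q))$.*

PROOF. Let $y_0=3/(2\beta)<1$, and write

$$
-\ln Y=-\ln\max\{Y,y_0\}+\ln^+(y_0/Y).
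$$

A mutant of the parent with the largest share shows that $Y\ge W/(\beta\mu)$. By Lemma 1(b) and $a\le L$, the second moment of $\ln^+(y_0/Y)$ is therefore $O(L^2)$. By Lemma 5 and the Cauchy–Schwarz inequality, its mean is at most $1/\mu$. This proves the first claim.

For a good population, let $X^*$ be the sum of $X_j$ over the candidates whose parents are not negligible. By (i), $Y\ge X^*$. We have $1-1/N\le\mathsf EX^*\le1$. By (7) and (ii),

$$
\operatorname{Var}X^*\le\frac4{\mu^2}+\frac{\lambda e^5h(\mathcal A)}{N^2}\le\frac C{N(1-q)},
$$

where the first term accounts for the heavy parents. Finally,

$$
-\ln\max\{X^*,y_0\}\le(1-X^*)+\beta^2(1-X^*)^2 .
$$

For $X^*\ge y_0$ this follows from Taylor's formula. For $X^*<y_0$ it holds because the right-hand side is decreasing on $[0,1]$. Taking expectations proves the second claim. ∎

**THEOREM 2.** *Fix $\lambda\ge2$ and, for plus selection, $\alpha>\alpha^*$. Let $\delta$ be as in (1). There are constants $C$ and $\mu_0$ such that the following holds for $\mu\ge\mu_0$ and $n\ge(\ln\mu)^2$. If the ES of Section 2 minimizes SPHERE using the doubling rule, then for every initial population and every $b>0$,*

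$$
\mathsf E\tau_b\ \le\ \frac{b\,(n-2)\ln2+C(\ln\mu)^2}{\ln\beta-C\,\delta}.
$$

PROOF. For plus selection take $\alpha'=(\alpha+\alpha^*)/2$. In both cases, $1/(N(1-q))=O(\delta)$ and $1/\mu\le\delta$. Let $\tau=\min\{\tau_b,m\}$ for an integer $m\ge1$.

For $t\ge T$, apply Lemma 6 from time $t-T$ on. This gives

$$
\mathsf P\{t<\tau\text{ and population }t\text{ is not good}\}\le\mathsf P\{t-T<\tau\}/\mu .
$$

Hence the expected number of populations before time $\tau$ that are not good is at most $T+\mathsf E\tau/\mu$. By Lemma 7 and (4),

$$
\mathsf E\ln(Z_\tau/Z_0)\ge(\ln\beta-C\delta)\,\mathsf E\tau-CL^2 .
$$

On the other hand, the target has not been reached at time $\tau-1$. So $Z_{\tau-1}\le\mu2^{b\nu}Z_0$ by (3). Moreover, $\ln Y_{\tau-1}\le\ln\mu+\frac1\mu\sum_{t<\tau}Y_t$. Therefore

$$
\mathsf E\ln(Z_\tau/Z_0)\le b\nu\ln2+\ln\beta+2\ln\mu+\mathsf E\tau/\mu .
$$

Combine the two estimates and let $m\to\infty$. ∎

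## 6. DISCUSSION AND OUTLOOK

Letting $b\to\infty$ in Theorems 1 and 2 gives the optimal losses stated in the introduction. The theorems also apply to a single halving. If $\mu\to\infty$ and $(\ln\mu)^2=o(n)$, the optimal expected number of generations is

$$
(1+o(1))\,\frac{n\ln2}{\ln\beta}.
$$

Thus no argument that disregards the population size can improve the leading constant of Proposition 1. An argument that uses the population size can improve it by a relative amount of order $(\ln\mu)^{\log_2\lambda}/\mu$ for comma selection, and by no more. For $\lambda=2$ this is $\Theta(\ln\mu/\mu)$.

The two selection schemes differ because plus selection forces one branch to stand still. The depth of that branch grows only additively, and it sheds new mutants in every generation. Accordingly, the balance $g(H)=\lambda g(2H)$ is replaced by an equation of the form $g'(H)=-c\,g(2H)$. The constant $1/(2\ln2)$ arises from the same kind of equation in Mahler's (1940) count of partitions into powers of two.

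The results have limits. We count generations, as the family tree does, and make no claim that large populations save function evaluations. Every parent has exactly $\lambda$ offspring, $\lambda$ is fixed, and we have not tried to keep the constants or $\mu_0$ small. We leave open whether a comparison-based rule can achieve a loss of $\mu^{-1+o(1)}$, and how the optimal loss behaves for $n<(\ln\mu)^2$.

## APPENDIX

### Proof of Lemma 1

By scaling, assume $|x|=1$.

(a) Newton's shell theorem gives $\mathsf EW=\min\{1,r^{-\nu}\}$.

(b) We have $|x+r\omega|^2=1-2G/\nu$, so $\ln W=-\frac\nu2\ln(1-2G/\nu)\ge G$. Also, $\mathsf E\zeta^2=\nu/n$. The tail bound follows from the cap estimate $\mathsf P\{\omega_1\ge u\}\le e^{-nu^2/2}$ for $u\ge0$ (Ball, 1997, Lemma 2.2).

(c) The function $F(z)=\exp(-p|z|^{-\nu})$, with $F(0)=0$, is smooth. Away from the origin its Laplacian equals $p^2\,\big|\nabla|z|^{-\nu}\big|^2F(z)\ge0$. Hence its means over spheres centered at $x$ are nondecreasing in the radius. Moreover, $\ell(p,a)=\mathsf E\chi(p-pW)+p(1-\mathsf EW)$.

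For the remaining parts, note that $n\ge a_0^2$ is large and that $a^2/\nu\le5/4$. We use $-\ln(1-u)\le u+u^2$ for $u\le1/2$. It implies

$$
0\le\ln W-G\le2G^2/\nu=O(1)\qquad\text{whenever }|G|\le4a. \tag{10}
$$

(d) Fix a point $z$ with $|z|=r<1$. Then $W$ is distributed like $|\omega-z|^{-\nu}$. Map $\omega$ to the other end $\omega'$ of the chord through $\omega$ and $z$. This is a bijection of the unit sphere, and $|\omega-z|\,|\omega'-z|=1-r^2$. The chord meets the sphere at equal angles at both ends, so the Jacobian is $(|\omega'-z|/|\omega-z|)^{n-1}$. Integrating the Jacobian gives the classical identity

$$
\mathsf E|\omega-z|^{-2(n-1)}=(1-r^2)^{-(n-1)}.
$$

By Jensen's inequality, $\mathsf EW^2\le(1-r^2)^{-\nu}\le\exp(2a+4a^2/\nu)\le e^{2a+5}$.

(e) If $|\zeta|\le a^{1/10}/2$, then $|G+a|\le a^{3/5}/\sqrt2$, and (10) gives $|\ln W+a|\le a^{3/5}$. The complementary event has probability at most $2\exp(-a^{1/5}/8)\le\exp(-a^{1/6})$.

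(f) If $\zeta\in[\sqrt{8a},\sqrt{8a}+1]$, then $G\in[3a,3a+\sqrt{2a}]$, and (10) gives $\ln W\in[3a,4a]$. The density of $\zeta$ at $u$ is $c_n(1-u^2/\nu)^{(n-3)/2}$, where $c_n\to(2\pi)^{-1/2}$. On the interval in question it is at least

$$
c_n\exp\Big(-\frac{u^2}2-\frac{u^4}{2\nu}\Big)\ge\exp\big(-4a-\sqrt{8a}-O(1)\big)\ge e^{-4a-4\sqrt a}.\qquad∎
$$

### Proof of inequality (5)

Let $H'=2H+3H^{3/5}$. Asymptotics refer to $H\to\infty$.

For comma selection,

$$
\frac{H'+H'^{2/3}}{H+H^{2/3}}=2-\big(2-2^{2/3}+o(1)\big)H^{-1/3}.
$$

Since $2^\gamma=\lambda$, this gives $\lambda g(H')/g(H)=1+\Theta(H^{-1/3})$. The surplus dominates both $1/H$ and $e^{-H}/g(H)$.

For plus selection,

$$
\frac{g(H+\ln\beta)}{g(H)}=1-O\Big(\frac{\ln H}H\Big),\qquad \frac{g(H')}{g(H)}=\Theta\big(H^{-2\alpha'\ln2}\big).
$$

Since $2\alpha'\ln2<1$, the second ratio dominates both $(\ln H)/H$ and $e^{-H}/g(H)$. ∎

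### Proof of inequality (8)

Let $D'=2D-2D^{3/5}$ and $a=D-\sqrt D$. By Lemma 1(e),

$$
\mathsf Eh(D-\ln W)\le h(D')+\exp(-a^{1/6}).
$$

For both choices of $h$, the last term is $o(h(D)/D)$ as $D\to\infty$.

For comma selection,

$$
\frac{D'-D'^{2/3}}{D-D^{2/3}}=2+\big(2-2^{2/3}+o(1)\big)D^{-1/3}.
$$

Hence $\lambda h(D')/h(D)=\frac12-\Theta(D^{-1/3})$, which proves (8) with $q=1/2$.

For plus selection, $2\alpha'\ln2>1$ gives

$$
\frac{h(D+\frac25)}{h(D)}=1-\Theta\Big(\frac{\ln D}D\Big),\qquad \frac{h(D')}{h(D)}=O\big(D^{-2\alpha'\ln2}\big)=o(1/D).
$$

So for $D_0\le D\le L$, the left-hand side of (8) is at most $(1-1/D)\,h(D)\le q\,h(D)$. ∎
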